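# On the size of model-irrelevant abstractions and the loss of bisimulation refinements in large Garnet MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstraction trades the size of a Markov decision process (MDP) against the quality of the policy recovered from it. Tercan and Ozay separated approximate bisimulation from approximate model irrelevance and bounded the loss of "naive" and "smart" policy refinement. On random Garnet MDPs, they found that smart refinement wins by far more than their bounds suggest. We study how far these conclusions can be strengthened on Garnet MDPs with independent uniform rewards, $A$ actions, fixed branching factor $b$, and $n\to\infty$ states.

Bisimulation abstractions of bounded size always exist. In contrast, the smallest model-irrelevant abstraction with reward tolerance $\epsilon_R\le 1/2$ and a fixed transition tolerance in $(0,2)$ has $n^{\Theta(\min\{1,\,1/(b\epsilon_R^A)\})}$ states with high probability. For $A\ge3$ and small $\epsilon_R$, it merges no states at all.

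We then consider the loss averaged over initial states and maximized over $\epsilon_B$-bisimulation abstractions. As $\epsilon_B\to0$, we find the exact asymptotics of the smart loss, which is at least $\gamma^2-o(1)$ times the naive loss at discount $\gamma$. For fixed $\epsilon_B\le1-\gamma$ and large $b$, the naive loss stays bounded away from zero, while the smart loss has order exactly $b^{-2/3}$.

## 1 Introduction

An abstraction is useful when it has few states and its solution yields a good policy. Two standard criteria decide which states to merge. Approximate model irrelevance compares rewards and transition probabilities into abstract states. Approximate bisimulation compares states in the metric of Ferns, Panangaden and Precup [10].

Tercan and Ozay [12] showed that the first criterion implies the second, and exhibited a partition for which the converse fails. For a bisimulation abstraction, they bounded the loss by $2\epsilon_B/(1-\gamma)^3$ when the abstract policy is copied (naive refinement), and by $\gamma$ times this when one step of lookahead is used (smart refinement). On Garnet MDPs [4], the two losses differed by a factor of about 28, which they attributed to the action gap [9].

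This leaves two questions about their benchmark. Does bisimulation compress more than the *best* model-irrelevant abstraction? How much better can a guarantee for smart refinement be? We answer both for large Garnet MDPs with independent uniform rewards.

On the first question, we show that model irrelevance needs polynomially many states, and we determine the exponent up to constant factors. On the second, we study the mean loss under the worst admissible abstraction. For very fine abstractions, the action gap can at most square the factor $\gamma$ between the two guarantees. At a fixed tolerance, a large branching factor $b$ gives an unbounded advantage, of order $b^{2/3}$.

Earlier work gives worst-case loss bounds for aggregation [13], hardness of finding small approximately homogeneous partitions [7], and experiments on random MDPs [1, 11]. The closest average-case result we know is that random deterministic automata on at least three letters are minimal with high probability [6]. Theorem 1 is a stochastic and approximate counterpart. Our upper bounds on the loss use the margin argument of [5, 9]. The main work in Section 4 is to construct bisimulation abstractions that attain them in a typical MDP.

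## 2 Preliminaries

An MDP has states $\mathcal S=[n]$, actions $[A]$ with $A\ge2$, transitions $P$, rewards $r(s,a)\in[0,1]$, and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We write $r(s)\in[0,1]^A$ for the reward vector, $Q_a^*=Q^*(\cdot,a)$, and $P_af(s)=\sum_tP(t|s,a)f(t)$. The *action gap* $\Delta(s)$ is the difference between the two largest values of $Q^*(s,\cdot)$.

Let $u$ be the uniform distribution on states. We call $u(T)$ the *density* of $T$ and write
$$\langle f\rangle=\frac1n\sum_sf(s),\qquad \|f\|_2=\langle f^2\rangle^{1/2},\qquad \tilde P_af=P_af-\langle f\rangle .$$
An abstraction $\phi$ is a partition of $\mathcal S$ into *cells*. As in [12], the abstract MDP averages rewards and transitions uniformly over each cell.

**Definition 1.** Let $D$ be the fixed point of
$$D(s,s')=\max_a\big\{|r(s,a)-r(s',a)|+\gamma W_D(P(\cdot|s,a),P(\cdot|s',a))\big\},$$
where $W_D$ is the Kantorovich distance. An *$\epsilon_B$-bisimulation abstraction* is one whose cells have $D$-diameter at most $\delta:=H\epsilon_B$.

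The metric used in [12] is $D/H$. We have $D\le H$, and $V^*$ is 1-Lipschitz for $D$ [10]. Hence so is each $Q_a^*$.

**Definition 2.** An abstraction is *$(\epsilon_R,\epsilon_P)$-model-irrelevant* if any two states $s,s'$ in one cell satisfy, for every $a$,
$$|r(s,a)-r(s',a)|\le\epsilon_R,\qquad \sum_{\text{cells }z}|P(z|s,a)-P(z|s',a)|\le\epsilon_P .$$
The least number of cells in such an abstraction is denoted by $K_{\rm MI}$.

Equivalently, the probabilities of entering any union of cells differ by at most $\eta:=\epsilon_P/2$.

**Definition 3.** In a *Garnet MDP* with branching factor $b\ge2$, each pair $(s,a)$ has a uniform reward in $[0,1]$ and $b$ outgoing edges. The endpoints are uniform in $\mathcal S$, and the vector $(p_1,\dots,p_b)$ of edge weights is uniform on the simplex. All these choices are independent.

All parameters are held fixed while $n\to\infty$, and "whp" means with probability tending to one. Any other limit is taken afterwards. Sampling endpoints without replacement amounts to conditioning on an event of probability $e^{-A\binom b2}+o(1)$, so our results cover that convention too.

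We use three standard facts.

**Concentration.** Let $\xi_j\in[0,1]$ be i.i.d. and independent of the weights, and put $X=\sum_jp_j\xi_j-\mathbb E\xi_1$. For an absolute constant $c>0$,
$$\mathbb EX^2=\frac{2\operatorname{Var}\xi_1}{b+1},\qquad \Pr(|X|>x)\le3e^{-cbx^2}.\tag{1}$$
For the tail bound, write $p_j=E_j/\sum_iE_i$ with independent exponentials and apply Bernstein's inequality to the numerator and denominator.

**Local limit** (see [3]). The neighborhood of a random state converges to a random tree $\mathcal T$. Each vertex has $Ab$ outgoing edges, with independent rewards and weights. For each of the $Ab$ edge positions, it also receives a Poisson(1) number of edges from new vertices. The descendants of a vertex form its *out-tree*.

Two random states have asymptotically independent neighborhoods. Thus the state average of a function of a bounded-radius neighborhood, if polynomially bounded in the neighborhood's size, converges in probability to its expectation on $\mathcal T$. By discounting, $Q^*$ is a uniform limit of local functions, so the function may also depend almost surely continuously on $Q^*$. We compute densities on $\mathcal T$ and suppress errors that vanish as $n\to\infty$.

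**Margin.** On $\mathcal T$, the vector $Q^*(s,\cdot)-r(s)$ does not depend on $r(s)$. A union bound over pairs of actions gives
$$\Pr\big(\Delta(s)\le\tau\mid\text{all data except }r(s)\big)\le A^2\tau.\tag{2}$$

## 3 Comparing the Smallest Abstractions

We first record that bisimulation abstractions have bounded size. This is a standard finite-approximation argument, in the spirit of [8]. The two theorems then show how differently model irrelevance behaves.

**Lemma 1.** *For every $h>0$ there are labelings $\psi$ and $\omega$, with a number of values depending only on $A,\gamma,h$, such that in every finite MDP:*

- *$\psi(s)=\psi(s')$ implies $D(s,s')\le h$;*
- *$\omega(s)=\omega(s')$ implies $W_D(P(\cdot|s,a),P(\cdot|s',a))\le h$ for all $a$.*

*Both read only a bounded-depth out-neighborhood. On $\mathcal T$, $\omega(s)$ does not depend on $r(s)$.*

**Theorem 1.** *If $A\ge3$ and $b(2\epsilon_R)^A<1-\epsilon_P/2$, then a Garnet MDP has $K_{\rm MI}=n$ whp.*

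**Theorem 2.** *For every $A\ge2$ and $\epsilon_P\in(0,2)$ there are $c,C>0$ such that, for all $b\ge2$ and $\epsilon_R\in(0,1/2]$, a Garnet MDP satisfies whp*
$$n^{c\alpha}\le K_{\rm MI}\le n^{C\alpha},\qquad \alpha=\min\Big\{1,\frac1{b\epsilon_R^A}\Big\}.$$

**Proof of Lemma 1** Fix $\theta>0$ and let $\psi_0$ be constant. Let $\omega_{i+1}(s)$ record, for each action, the law of $\psi_i$ at the next state, rounded on a finite grid so that equal records imply total variation distance at most $\theta$. Let $\psi_{i+1}(s)$ consist of $\omega_{i+1}(s)$ and $r(s)$ rounded down to multiples of $\theta$.

Let $D_i$ be the largest diameter of a $\psi_i$-cell. Equal values of $\omega_{i+1}$ give Kantorovich distance at most $D_i+\theta H$. Therefore $D_{i+1}\le\gamma D_i+\theta H$, and $D_i\le\gamma^iH+\theta H^2$. Take $\theta$ small and $i$ large. □

**Proof of Theorem 1** Write $s\sim_0s'$ if $\|r(s)-r(s')\|_\infty\le\epsilon_R$. Write $s\sim_{k+1}s'$ if $s\sim_0s'$ and, for every $a$, weight at least $1-\eta$ of $(s,a)$ goes to states that are $\sim_k$ some successor of $(s',a)$.

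States in one cell are related for every $k$. Indeed, the union of the cells containing successors of $(s',a)$ has probability one from $(s',a)$, hence at least $1-\eta$ from $(s,a)$, and induction applies.

Let $q_k$ be the probability that the roots of two independent out-trees satisfy $\sim_k$. For a given action, the matched weight has expectation at most $bq_k$. Markov's inequality and independence give
$$q_0\le(2\epsilon_R)^A,\qquad q_{k+1}\le(2\epsilon_R)^A\Big(\frac{bq_k}{1-\eta}\Big)^A .$$
Thus $x_k=bq_k/(1-\eta)$ satisfies $x_0<1$ and $x_{k+1}\le x_k^A$. Choose $k=O(\log\log n)$ with $q_k\le n^{-3}$. By a union bound, whp no two states whose depth-$k$ out-neighborhoods are disjoint trees satisfy $\sim_k$.

To handle all pairs, we count collisions, as in [6]. Explore breadth-first from two distinct states $s,s'$ to depth $k+1$. Call an edge a collision if its endpoint was already discovered. Only $(\log n)^{O(1)}$ edges are explored, so three collisions occur with probability $n^{-3+o(1)}$. Hence whp every pair has at most two.

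Since $A\ge3$, there is an action $a$ for which no collision occurs at or below the edges of $(s,a)$ and $(s',a)$. Each successor of $(s,a)$ and each successor of $(s',a)$ then have disjoint tree neighborhoods to depth $k$, and so lie in different cells. The two abstract transition laws are at $\ell_1$-distance $2$, so $s$ and $s'$ cannot share a cell. □

**Proof of Theorem 2** Constants in this proof depend only on $A$ and $\epsilon_P$.

*Lower bound.* We first construct $e^{c\alpha b}$ *patterns*. A pattern is a property of the action-2 edges of a state and the rewards of their endpoints. Each will have probability at least $e^{-Cb}$ on $\mathcal T$, and states with different patterns will be unable to share a cell.

Set
$$\theta=\frac{1-\eta}3,\qquad \Lambda=\lceil4^{1/\theta}\rceil,\qquad c_0=\min\Big\{\frac{6^{-A}}\Lambda,\frac{\theta^2}8\Big\},\qquad k=\lfloor c_0\alpha b\rfloor .$$
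If $k=0$, two patterns suffice: all endpoints have $r(\cdot,1)\le1/5$, or all have $r(\cdot,1)\ge4/5$.

Otherwise put $w=(\alpha b)^{-1/A}\in[\epsilon_R,1/6]$. There are at least $(6w)^{-A}\ge k\Lambda$ cubes of side $w$ in $[0,1]^A$ at mutual sup-distance at least $2w$. Index $k\Lambda$ of them as $R_{i,j}$, with $i\in[k]$ and $j\in[\Lambda]$. The greedy Gilbert–Varshamov construction gives at least $(\Lambda^\theta/2)^k\ge2^k$ codewords in $[\Lambda]^k$, any two agreeing in at most $\theta k$ places.

The pattern of a codeword $x$ requires that all $b$ endpoints have rewards in $\bigcup_iR_{i,x_i}$, and that the weights induce a law on $i$ within $\theta$ of uniform in $\ell_1$. The first event has probability at least $(c_0/2)^b$. Given it, (1) bounds the expected $\ell_1$-distance by $\sqrt{2k/b}\le\theta/2$, so the second has probability at least $1/2$.

Suppose $s,s'$ have different patterns, and let $U$ be the union of the cells containing successors of $(s,2)$. No cell meets two of the cubes. Hence $P(U|s,2)=1$ and $P(U|s',2)\le2\theta<1-\eta$, so $s,s'$ cannot share a cell.

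Next we concatenate patterns. Call a state *heavy* if its first action-1 edge has weight above $(1+\eta)/2$. This has probability $((1-\eta)/2)^{b-1}$. If two heavy states share a cell, so do the endpoints of those edges. A state *carries* a word of $J$ patterns if following these edges from it visits $J$ heavy states with the given patterns, in order. States carrying different words cannot share a cell.

Each word has probability at least $e^{-C_1bJ}$ on $\mathcal T$. Take $J=\lfloor\log n/(2C_1b)\rfloor$, so that this is at least $n^{-1/2}$. For a fixed word, make $\lceil n^{2/3}\rceil$ trials, each starting at an unseen state. A trial reveals $O(\log n)$ endpoints, which are all new with conditional probability $1-o(1)$. It therefore succeeds with conditional probability at least $n^{-1/2}/2$. The word is absent with probability at most $\exp(-n^{1/6}/2)$. There are polynomially many words, so whp all occur. Thus $K_{\rm MI}\ge e^{c\alpha bJ}\ge n^{c'\alpha}$.

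*Upper bound.* Divide $[0,1]^A$ into $K_0=\lceil1/\epsilon_R\rceil^A$ equal cubes, and identify each with the set of states whose rewards it contains. We may assume $b\ge C_0K_0$ for a large constant $C_0$, since otherwise $K_{\rm MI}\le n$ suffices.

Put $\theta=\epsilon_P/6$. Call $s$ a *seed* if it has an edge of weight above $\theta$, or if $\sum_R|P(R|s,a)-u(R)|>\theta$ for some $a$, where $R$ ranges over the cubes. Condition on all rewards. Applying (1) to the $2^{K_0}$ unions of cubes shows that states are seeds independently, each with probability at most $e^{-c_1b}$.

Starting from the seeds, repeatedly add any state having at least two edges into the current set. Let $B$ be the final set. For $s\in B$, let $G(s)$ be the graph induced on the states reachable from $s$ inside $B$. Put $m_0=\lceil8\log n/(c_1b)\rceil$. We claim that whp
$$\text{every }G(s)\text{ has at most }m_0\text{ vertices, and no more edges than vertices.}\tag{3}$$

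Call a set *rooted* if one member reaches all the others inside it. A rooted set of size $m$ has a spanning out-tree, described by its root and one of at most $(eAb)^m$ shapes with specified edge positions. The expected number of rooted sets of size $m\le2m_0+1$ spanning more than $m$ edges is at most
$$\sum_{m\le2m_0+1}n(eAb)^m(Abm^2/n)^2=o(1),$$
because $(eAb)^{2m_0+1}=O(\sqrt n)$ when $C_0$ is large. Now reveal the outgoing edges of one vertex at a time. The expected number of out-trees on more than $m_0$ distinct states, at least half of them seeds, is at most
$$\sum_{m>m_0}n\big(2eAb\,e^{-c_1b/2}\big)^m=o(1).$$
Assume that neither configuration occurs.

Call a rooted set *supported* if each of its non-seeds has at least two edges into it. A supported set of size $m$ spanning at most $m$ edges contains at least $m/2$ seeds. So no supported set has size in $(m_0,2m_0+1]$.

We finish with the intermediate-scale argument of bootstrap percolation [2]. Put $U(t)=\{t\}$ for a seed, and $U(t)=\{t\}\cup U(t_1)\cup U(t_2)$ if $t$ entered $B$ through edges to $t_1,t_2$. These sets are supported, so by induction $|U(t)|\le m_0$. Starting from $U(s)$, repeatedly adjoin $U(t)$ for a new $t\in B$ to which the current set has an edge. The set stays supported and grows by at most $m_0$ each time, so its size never exceeds $m_0$. It ends as the vertex set of $G(s)$, proving (3).

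We now define the abstraction. Label a state outside $B$ by its reward cube. Label $s\in B$ by the isomorphism class of the rooted graph $G(s)$, decorated as follows. Each vertex carries its reward cube and each edge its action. For each vertex and action, list the weights of its edges into $B$ and its probabilities of entering the $K_0$ sets $R\setminus B$. If this list has length $k$, record each entry rounded down to a multiple of $\theta/k$.

States with equal labels have rewards within $\epsilon_R$. A state outside $B$ sends mass at most $\theta$ into $B$ under each action, so two such states have abstract transitions within $2\theta+4\theta=\epsilon_P$. For two states in $B$ with equal labels, the isomorphism matches their successors in $B$ to states with equal labels. Their abstract transitions therefore differ by at most $\theta$.

A list of length $k$ has at most $\binom{\lfloor k/\theta\rfloor+k}{k}\le C^k$ roundings. By (3), each graph is a rooted tree with at most one extra edge, and its lists have total length at most $(AK_0+1)m_0$. The number of labels is thus at most $K_0+e^{CK_0m_0}\le n^{C'\alpha}$. □

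**Remark 1.** For the values $A=3$ and $b=12$ used in [12], Theorem 1 applies with $\epsilon_R=0.07$ even when $\epsilon_P=1.9$. In a large MDP of this kind, model irrelevance at those tolerances merges nothing. Lemma 1 still gives a $0.07$-bisimulation abstraction whose size is independent of $n$.

## 4 Matching Bounds for Policy Refinement

Fix an $\epsilon_B$-bisimulation abstraction. Let $\Pi$ denote averaging over cells, let $V_\phi^*$ be the optimal abstract value, and put $e=V_\phi^*\circ\phi-V^*$. The smart and naive refinements $\pi_{\phi,S}$ and $\pi_{\phi,N}$ are greedy for, respectively,
$$\bar Q_a=Q_a^*+\gamma P_ae,\qquad \hat Q_a=\Pi\bar Q_a .$$
Ties are broken by a fixed order on actions. Since $V_\phi^*\circ\phi=\max_a\hat Q_a$, we have $\|e\|_\infty\le\delta+\gamma\|e\|_\infty$. Writing $g_\pi(s)=V^*(s)-Q^*(s,\pi(s))$, we recover the estimates of [12]:
$$\|e\|_\infty\le\delta H,\qquad g_{\pi_{\phi,S}}\le2\gamma\delta H,\qquad g_{\pi_{\phi,N}}\le2\delta H.\tag{4}$$

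Define the mean loss $L(\pi)=\langle V^*-V^\pi\rangle$. The best guarantees that hold for all $\epsilon_B$-bisimulation abstractions of a given MDP are
$$\mathcal L_S=\max_\phi L(\pi_{\phi,S}),\qquad \mathcal L_N=\max_\phi L(\pi_{\phi,N}).$$

**Theorem 3.** *Fix $A,b,\gamma$. There is $\kappa=\kappa(A,b,\gamma)\in(0,A]$ such that, for every $\theta>0$ and every sufficiently small $\epsilon_B>0$, a Garnet MDP satisfies whp*
$$\gamma^2-\theta\le\frac{\mathcal L_S}{2\kappa\epsilon_B^2H^5}\le\gamma^2+\theta,\qquad \gamma^2-\theta\le\frac{\mathcal L_N}{2\kappa\epsilon_B^2H^5}\le1+\theta .$$

**Theorem 4.** *For every $A\ge2$ there are $c,C>0$ with the following property. If $0<\delta=H\epsilon_B\le1$ and $b\ge b_0(A,\gamma,\delta)$, a Garnet MDP satisfies whp*
$$cH\Big(\frac{\gamma^2\delta^2}{b}\Big)^{2/3}\le\mathcal L_S\le CH\Big(\frac{\gamma^2\delta^2}{b}\Big)^{2/3},\qquad cH\delta^2\le\mathcal L_N\le CH\delta^2 .$$

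The next lemma serves Theorem 3. Its constant $\kappa$ is the density at zero of the action gap under the optimal discounted occupancy measure. The lemma after it serves Theorem 4.

**Lemma 2.** *Fix $A,b,\gamma$. There is $\kappa\in(0,A]$ such that, as $\tau\to0$, whp every policy with $g_\pi\le\tau$ satisfies*
$$L(\pi)\le(\kappa/2+o(1))H\tau^2 .$$
*Suppose also that, for a fixed $\rho\in(0,1]$, it acts suboptimally on $\{\Delta\le\rho\tau\}$ outside a set of density $o(\tau)$. Then $L(\pi)\ge(\kappa/2-o(1))H\rho^2\tau^2$.*

**Lemma 3.** *There is an absolute constant $C$ such that whp, for all $a$ and all $f:\mathcal S\to\mathbb R$,*
$$\|\tilde P_af\|_2\le Cb^{-1/2}\|f\|_\infty^{1/4}\|f\|_2^{3/4}.$$

**Proof of Lemma 2** Let $P_*$ be the optimal transition matrix, and put $\nu=\sum_t\gamma^tuP_*^t$ and $N=\{\Delta\le\tau\}$. At the root of $\mathcal T$, the action values are i.i.d., with a distribution function $F$ whose density satisfies $F'\le1$.

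The probability that the optimal policy reaches a given vertex at depth $t$ depends on that vertex's out-tree only through its value, and is nondecreasing in that value. Hence the out-tree seen at time $t$ has density $w_t(V^*)$ relative to the law at the root, where $w_t$ is nondecreasing and at most $A^t$. The gap at time $t$ therefore has density
$$f_t(x)=A(A-1)\int w_t(v)F'(v)F'(v-x)F(v-x)^{A-2}\,dv .$$
Using $F'\le1$ and the monotonicity of $w_t$,
$$f_t(x)\le A\int w_t\,d(F^{A-1})\le A\int w_t\,d(F^A)=A .$$
Each $f_t$ is continuous, by continuity of translation in $L^1$, and $f_0(0)>0$. Set $\kappa=(1-\gamma)\sum_t\gamma^tf_t(0)$. Dominated convergence gives
$$\nu(N)\le AH\tau,\qquad \nu(\Delta\mathbf 1_N)=(\kappa/2+o(1))H\tau^2 .\tag{5}$$

Next, any $B\subseteq N$ of density $o(\tau)$ has $\nu(B)=o(\tau)$. To see this, let $I_t(s)$ count the paths of length $t$ ending at $s$. On $\mathcal T$ it is integrable and independent of the out-tree of $s$. So for every $m$,
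$$uP_*^t(B)\le\langle I_t\mathbf 1_B\rangle\le m\,u(B)+A\tau\,\mathbb E[I_t;\,I_t>m].$$
Each term $uP_*^t(B)$ is thus $o(\tau)$, and the bound $uP_*^t(N)\le A\tau$ controls the discounted tail.

Now let $\ell=V^*-V^\pi\in[0,H\tau]$. The identity $\ell=g_\pi+\gamma P_\pi\ell$ gives
$$L(\pi)=\nu(g_\pi)+\gamma\,\nu\big((P_\pi-P_*)\ell\big).$$
Both integrands vanish outside $N$. For fixed $k$, the states of $N$ with a descendant in $N$ within $k$ steps have density $O(\tau^2)$, by (2). At the other states of $N$, the second integrand is at most $\gamma^kH\tau$ in absolute value. As $k$ is arbitrary, the second term is $o(\tau^2)$.

States with three actions within $\tau$ of optimal also have density $O(\tau^2)$. At all other states, $g_\pi$ equals $\Delta$ if $\pi$ acts suboptimally and zero otherwise. Both claims follow from (5). □

**Proof of Lemma 3** Fix $a$ and a set $T$ of density $v>0$. The variables $Y_s=b(\tilde P_a\mathbf 1_T(s))^2$ are independent. By (1), $\mathbb EY_s\le2v$ and $\mathbb E[Y_se^{4cY_s}]\le C$ for a small absolute $c$. Hölder's inequality gives
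$$\mathbb Ee^{cY_s}\le1+c\,\mathbb E[Y_se^{cY_s}]\le1+Cv^{3/4}.$$
For a large constant $C'$, it follows that $\Pr(\langle Y\rangle>C'v^{3/4})\le e^{-5nv^{3/4}}$. There are at most $e^{nv\log(e/v)}\le e^{4nv^{3/4}}$ sets of density $v$. A union bound shows that whp
$$\|\tilde P_a\mathbf 1_T\|_2\le Cb^{-1/2}u(T)^{3/8}\quad\text{for all }a,T.$$
Write the positive and negative parts of $f$ as integrals of indicators of level sets. Use $u(|f|>x)\le\|f\|_2^2/x^2$ and integrate over $0<x\le\|f\|_\infty$. □

**Proof of Theorem 3** The upper bounds follow from (4) and Lemma 2. For the lower bounds, we raise abstract values below the second-best action of almost every nearly tied state, and lower them below the best action.

Fix large integers $m,k$. Asymptotic notation refers to $\delta\to0$ with $m,k$ fixed. Put
$$h=\frac{\delta}{m+2},\qquad \beta_{k+1}=-\delta H,\qquad \beta_j=(m-2)h+\gamma\beta_{j+1},\qquad \tau_0=2\gamma(\beta_1-2h).$$
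The ratio $\tau_0/(2\gamma\delta H)$ does not depend on $\delta$ and tends to one as $m,k\to\infty$. Put $\zeta=\delta^{1/(k+1)}$ and $\mu_j=\zeta^{k+1-j}$, so that $\mu_0=\delta$.

*The abstraction.* States play three roles.

- Independently, each state becomes a *host* of at most one kind $(j,\sigma)\in[k]\times\{\pm1\}$, kind $(j,\sigma)$ having probability $\mu_j$. It sends a *request* $(j+1,\sigma)$ along every outgoing edge.
- A *target* is a non-host with $\Delta\le\tau_0$. It sends $(1,+1)$ along the edges of its second-best action and $(1,-1)$ along those of its best action.
- A *guest* of kind $(j,\sigma)$, with $j\le k$, is neither a host nor a target, has rewards in $[\delta,1-\delta]^A$, and receives exactly one request, which is $(j,\sigma)$.

Let $R(s)$ be the lattice cube of side $h$ containing $r(s)$, and take $\omega$ from Lemma 1. Label a host by $(j,\sigma,\omega(s),R(s))$ and a guest by $(j,\sigma,\omega(s),R(s)+\sigma mh\mathbf 1)$. All other states are singletons. Every cell has diameter at most $(m+1)h+h=\delta$. If a host $s$ and a guest $t$ share a cell, then
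$$\sigma\big(Q^*(s,a)-Q^*(t,a)\big)\ge(m-2)h\quad\text{for all }a.\tag{6}$$

*Counting requests.* Condition on all data of $\mathcal T$ except the rewards and host status of an edge's tail. By (2), the edge carries a level-$j$ request with probability $O(\mu_{j-1})$. This has two consequences.

First, a state with any given out-tree is a level-$j$ guest with probability $O(\mu_{j-1})$. Its reward vector is independent of $\omega$, and a guest's shifted cube lies in $[0,1]^A$. Hence the ratio of guests to hosts is $O(\zeta)$, uniformly over the cells containing guests. Here we ignore values of $\omega$ of probability zero, which account for a vanishing density.

Second, for $j\le k$, only $o(\mu_{j-1})n$ level-$j$ requests reach a non-guest. Such a receiver is a host or a target, has a reward within $\delta$ of $0$ or $1$, or is requested through another edge. This event has probability $o(1)$ and is determined by the data on which we conditioned.

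*Propagating the error.* Define the *deficit* of a request $(j,\sigma)$ received at $t$ as $(\beta_j-\sigma e(t))_+$. By (4) it is $O(\delta)$, and it is zero for $j=k+1$. Let $nX_j$ be the total deficit at level $j$, and let $y(s)$ be the total deficit of the requests sent by $s$.

For a host $s$ and a guest $t$ in a cell of kind $(j,\sigma)$, (6) gives
$$\sigma\big(\bar Q_a(s)-Q_a^*(t)\big)\ge\beta_j-y(s).$$
If $s$ is instead a guest of that cell, the left side is $O(\delta)$. Averaging over the cell yields, for every $a$,
$$\sigma\big(\hat Q_a(t)-Q_a^*(t)\big)\ge\beta_j-\bar y-O(\zeta\delta),$$
where $\bar y$ is the mean of $y$ over its hosts. Since this holds for every action, the same lower bound holds for $\sigma e(t)$. Summing over guests and adding the remaining requests gives
$$X_j\le O(\zeta)X_{j+1}+o(\delta\mu_{j-1}).$$
By downward induction, $X_j=o(\delta\mu_{j-1})$. In particular, $X_1=o(\delta^2)$.

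Outside a set of density $o(\delta)$, all requests of a target therefore have deficit at most $h$. At such a target, $\bar Q$ favors the second-best action over the best by at least $2\gamma(\beta_1-h)-\tau_0>0$. Targets are singletons, so $\hat Q=\bar Q$ there, and both refinements act suboptimally. Lemma 2, with $\tau=2\delta H$ and $\rho\tau=\tau_0$, gives both a loss of at least $(\kappa/2-o(1))H\tau_0^2$. Taking $m,k$ large completes the proof. □

**Proof of Theorem 4** Here $c,C$ depend only on $A$. The symbols $O$ and $o$ refer to $b\to\infty$ and may depend on $A,\gamma,\delta$, but not on the policy or abstraction. Put $\tau_*=(\gamma^2\delta^2/b)^{1/3}$.

*Two reductions.* For any policy, $\ell=V^*-V^\pi$ satisfies $\ell-\gamma\langle\ell\rangle=g_\pi+\gamma\tilde P_\pi\ell$. The operators $\tilde P_a$ annihilate constants. So by Lemma 3, $y=\|\tilde P_\pi\ell\|_2$ obeys
$$y=O\big(b^{-1/2}(\|g_\pi\|_2+y)^{3/4}\big).$$
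If $y\ge\|g_\pi\|_2$, this forces $y=O(b^{-2})$. Averaging the identity for $\ell$ now gives
$$L(\pi)=H\langle g_\pi\rangle+O\big(b^{-1/2}\|g_\pi\|_2^{3/4}+b^{-2}\big).\tag{7}$$

Next let $e_0=\max_a\Pi Q_a^*-V^*$, so that $\|e_0\|_\infty\le\delta$. The abstract Bellman equation gives
$$|e-e_0-\gamma\langle e\rangle|\le\max_a|\Pi\tilde P_ae|.$$
Since $\Pi$ contracts $\|\cdot\|_2$, the right side has norm $O(b^{-1/2})$. A second application of Lemma 3 yields, for large $b$,
$$\|\tilde P_a(e-e_0)\|_2=o(b^{-1/2}),\qquad \|\tilde P_ae\|_2\le C\delta b^{-1/2}.\tag{8}$$

*Upper bounds.* For smart refinement, $g\le2\gamma\max_a|\tilde P_ae|$, so $\|g\|_2^2\le C\tau_*^3$. Also $\Delta\le g$ wherever $g>0$. Splitting at $\tau_*$ as in [5, 9] and using (2),
$$\langle g\rangle\le\tau_*\,u(\Delta\le\tau_*)+\|g\|_2^2/\tau_*\le C\tau_*^2 .$$
The error in (7) is $O(b^{-7/8})=o(\tau_*^2)$, for every abstraction.

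For naive refinement, $g\le2\delta+2\max_a|\Pi\tilde P_ae|$. Thus $g\le3\delta$ outside a set of density $o(1)$, and (2) gives $\langle g\rangle\le9A^2\delta^2+o(1)$. Again apply (7).

*Admissible cells.* Adjoin a copy $\hat s$ of each state $s$, with the same rewards and with uniform transitions over the copies. Then $D(\hat s,\hat t)=\|r(s)-r(t)\|_\infty$. Put $z(s)=D(s,\hat s)$. For a fixed grid of reward cubes $R$ of side $h$, the triangle inequality for $W_D$ gives
$$z\le\gamma\max_a\Big(P_az+h+\sum_R|\tilde P_a\mathbf 1_R|\Big).$$
Averaging and using Lemma 3 gives $(1-\gamma)\langle z\rangle\le h+o(1)$. Since $h$ is arbitrary, $\langle z\rangle=o(1)$.

Call $s$ *regular* if $z(s)\le\delta/4$. Regular states have density $1-o(1)$. Two regular states whose reward vectors differ by at most $\delta/2$ are at distance at most $\delta$. We also have, by Lemma 3,
$$Q_a^*=r(\cdot,a)+\gamma\langle V^*\rangle+\gamma\tilde P_aV^*,\qquad \|\tilde P_aV^*\|_2=o(1).\tag{9}$$

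*Lower bound for smart refinement.* Let $\tau=c_1\tau_*$, with $c_1>0$ to be chosen in terms of $A$. Let $T$ consist of the states whose largest reward is at action 1, whose second largest is at action 2, and for which the difference lies in $[\tau,2\tau]$. Its limiting density $v$ lies in $[c\tau,\tau]$.

We let the states of $T$ vote on the sign of each successor's error. Define
$$\chi(t)=\operatorname{sign}\big(\#\{\text{action-2 edges from }T\text{ to }t\}-\#\{\text{action-1 edges from }T\text{ to }t\}\big).$$
On $\mathcal T$, the two counts are independent Poisson variables with mean $\lambda=bv\to\infty$, independent of $r(t)$. Put $\theta=\delta/4$ and
$$U^+=\{\chi=1,\ r\in[0,1-\theta]^A\},\qquad U^-=\{\chi=-1,\ r\in[\theta,1]^A\},\qquad f=\tfrac\theta2(\mathbf 1_{U^+}-\mathbf 1_{U^-}).$$

Divide $[0,1-\theta]^A$ into cubes of side $(1-\theta)/b$. For each cube $R$, form one cell from the regular states of $U^+$ with rewards in $R$ and the regular states of $U^-$ with rewards in $R+\theta\mathbf 1$. Leave all other states as singletons. For large $b$, this is an $\epsilon_B$-bisimulation abstraction.

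Each function $r(\cdot,a)+f$ varies by at most $1/b$ on a cell. The two halves of each cell have equal limiting density before irregular states are removed, so $\|\Pi f\|_2=o(1)$. With (9), this gives $\|e_0-f\|_2=o(1)$. Lemma 3 and (8) then give $\|\tilde P_a(e-f)\|_2=o(b^{-1/2})$. Consequently
$$\max_a|\tilde P_a(e-f)|\le\tau/8\tag{10}$$
outside a set of density $o(1/(b\tau^2))=o(\tau)$.

Condition the root of $\mathcal T$ to lie in $T$. The values of $f$ at its successors are independent. At an action-2 successor, $\chi=\operatorname{sign}(1+Z)$, where $Z$ is a difference of two independent Poisson($\lambda$) variables. By symmetry,
$$\mathbb E\chi=\Pr(Z=0)+\Pr(Z=1)\ge c\lambda^{-1/2},\qquad \mathbb Ef=\tfrac\theta2(1-\theta)^A\,\mathbb E\chi .$$
At an action-1 successor the signs are reversed. Hence $\gamma(P_2f-P_1f)$ has conditional mean at least
$$\frac{c\gamma\delta}{\sqrt{b\tau}}=c\,c_1^{-3/2}\tau\ge4\tau,$$
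once $c_1$ is small enough. Its conditional variance is $O(1/b)$ by (1). Each $\tilde P_aV^*$ has conditional mean zero and variance $O(1/b)$.

Since $b\tau^2\to\infty$, a $1-o(1)$ fraction of $T$ satisfies (10), together with
$$\gamma(P_2f-P_1f)\ge3\tau,\qquad \max_a|\tilde P_aV^*|\le\tau/8 .$$
At these states $\bar Q_2-\bar Q_1\ge\tau/2$, so smart refinement rejects action 1. Every other action has $g\ge3\tau/4$. Thus $\langle g\rangle\ge c\tau^2$, and (7) gives the bound.

*Lower bound for naive refinement.* Group regular states by reward cubes of side $h=1/\lceil2/\delta\rceil\in[\delta/3,\delta/2]$, and leave the others as singletons. Consider the cubes in which the first two rewards lie in the same interval and no reward lies in a higher one. Their total volume is
$$\sum_{i=1}^{1/h}h^2(ih)^{A-2}\ge\frac h{A-1}.$$
On each of them, the mean of $\max_ar(s,a)$ exceeds the mean reward of any fixed action by at least $h/6$. Naive refinement is constant on cells, so (9) gives $\langle g\rangle\ge h^2/(6(A-1))-o(1)$. Apply (7). □

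### 4.1 Forward Abstractions and Discussion

The abstraction that attains $b^{-2/3}$ looks at the edges entering a state. The next result shows that local rules which look only forward do better. Call an abstraction *forward* if its labels come from a finite-valued measurable function of a bounded-depth out-neighborhood, chosen independently of $n$. Lemma 1 provides such abstractions at every tolerance.

**Proposition 1.** *In the setting of Theorem 4, every forward $\epsilon_B$-bisimulation abstraction satisfies $L(\pi_{\phi,S})\le CH\gamma^2\delta^2/b$ whp.*

**Proof** On labels of positive probability, the abstract rewards and transitions converge to deterministic limits, and so does $V_\phi^*$. On $\mathcal T$, the error $e$ is therefore a bounded function of the out-tree. Hence $Y=2\gamma\max_a|\tilde P_ae|$ at the root is independent of the root's rewards. Since $g\le Y\mathbf 1\{\Delta\le Y\}$, equations (1), (2) and (8) give
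$$\langle g\rangle\le A^2\,\mathbb EY^2\le C\gamma^2\delta^2/b,\qquad \|g\|_2^2\le A^2\,\mathbb EY^3=O(b^{-3/2}).$$
The error in (7) is then $O(b^{-17/16})$. □

These results separate two effects. The action gap helps both refinements, by making the mean loss quadratic in a small tolerance. By Theorem 3, it cannot push $\mathcal L_S/\mathcal L_N$ asymptotically below $\gamma^2$ as $\epsilon_B\to0$. Branching averages the value errors of successors, which are the only errors smart refinement makes. Naive refinement also errs by using one action throughout a cell, and that error survives any amount of branching.

Our theorems are asymptotic in $n$, so they do not predict the numerical ratio observed in [12] at $n=30$. Their upper bounds concern the mean loss rather than the loss from the worst initial state. Their lower bounds concern the worst admissible abstraction, with no limit on its number of cells, and a particular clustering method may do better.

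## 5 Conclusions

On large Garnet MDPs with independent uniform rewards, the separation between bisimulation and model irrelevance persists when both partitions are chosen optimally. The first needs boundedly many cells, while the second needs polynomially many and sometimes all $n$. We also found the limits of mean-loss guarantees that hold over all bisimulation abstractions. The advantage of smart refinement is asymptotically at most $\gamma^{-2}$ for very fine abstractions, and has order $b^{2/3}$ for a fixed tolerance $\epsilon_B\le1-\gamma$ and large branching factor. The exact naive constant in Theorem 3 and the transition between these two regimes remain open.

## References

[1] D. Abel, D. E. Hershkowitz, and M. L. Littman. Near optimal behavior via approximate state abstraction. In *ICML*, 2016.

[2] M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. *Journal of Physics A*, 21, 1988.

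[3] D. Aldous and J. M. Steele. The objective method: probabilistic combinatorial optimization and local weak convergence. In *Probability on Discrete Structures*. Springer, 2004.

[4] T. W. Archibald, K. I. M. McKinnon, and L. C. Thomas. On the generation of Markov decision processes. *Journal of the Operational Research Society*, 46(3), 1995.

[5] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2), 2007.

[6] F. Bassino, J. David, and A. Sportiello. Asymptotic enumeration of minimal automata. In *STACS*, 2012. arXiv:1109.5683.

[7] T. Dean, R. Givan, and S. Leach. Model reduction techniques for computing approximately optimal solutions for Markov decision processes. In *UAI*, 1997.

[8] J. Desharnais, V. Gupta, R. Jagadeesan, and P. Panangaden. Approximating labelled Markov processes. *Information and Computation*, 184(1), 2003.

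[9] A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. In *NeurIPS*, 2011.

[10] N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. In *UAI*, 2004.

[11] C. Le Lan, M. G. Bellemare, and P. S. Castro. Metrics and continuity in reinforcement learning. In *AAAI*, 2021.

[12] A. Tercan and N. Ozay. On the relation of bisimulation, model irrelevance, and corresponding policy performance bounds. In *2nd Workshop on Aligning Reinforcement Learning Experimentalists and Theorists (ARLET)*, 2025.

[13] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2), 2006.
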